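# Universal Causal System Identification in a Fock Space Framework

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the identification of a causal nonlinear system, modeled as a bounded operator from a Fock space to a Sobolev space of any order, from finitely many input-output pairs. The causal solution of Zyla and de Figueiredo is optimal for the Hilbert–Schmidt norm, and was derived for $L^2$ outputs under admissibility conditions on the pairs.

We assume only that some bounded causal system fits the pairs. We construct one causal model $V^\sharp$ that fits them and satisfies

$$\#\{j:s_j(V^\sharp)>600\lambda\}\le 25\sum_j\log_+\frac{s_j(V)}{\lambda}$$

for every $\lambda>0$ and every bounded causal system $V$ that fits them. Here $s_j$ denotes the singular values. The logarithm cannot be replaced by a function of smaller order, even for a single pair.

It follows that the same model is minimax, up to a factor, for all Schatten classes $0<p\le\infty$ and all other symmetric quasi-Banach classes. The factor depends on the class but not on the number or choice of inputs. We also treat noisy data. For data that a compact causal system can fit, we give a rule that does not look ahead in the record, at the cost of a squared logarithm.

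## 1. Introduction

Consider a system that turns an input $u\in L^2=L^2(0,1)$ into an output in the Sobolev space $Y$ of order $n\ge0$, normed by

$$\|g\|_Y^2=\sum_{i=0}^n a_i\int_0^1|g^{(i)}|^2dt,\qquad a_i>0 .$$

All spaces are complex, and inner products are linear in the first argument. Fix $\rho>0$. The Fock space $F$ is the Hilbert space generated by vectors $k_u$, $u\in L^2$, with $(k_u,k_v)=\exp((u,v)/\rho)$.

By a *system* we mean a map $V(u)=Vk_u$, where $V:F\to Y$ is bounded and linear. Expanding $k_u$ in powers of $u$ gives its Volterra series. The system is *causal* if, for each $t>0$, its output on $[0,t]$ depends only on its input on $[0,t]$. Given probing pairs $(u_i,y_i)$, $i=1,\dots,m$, an *interpolant* is a causal system with $V(u_i)=y_i$ for all $i$.

For a bounded operator $V$ and $\lambda>0$ put

$$s_j(V)=\inf_{\operatorname{rank}W<j}\|V-W\|,\qquad \operatorname{rk}_\lambda V=\#\{j:s_j(V)>\lambda\},\qquad \Lambda(V,\lambda)=\sum_j\log_+\frac{s_j(V)}\lambda .$$

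The last two quantities may be infinite. The number $s_{d+1}(V)$ measures how well $V$ is approximated by models $\sum_{i\le d}f_i(u)g_i(t)$ with $d$ branches.

Zyla and de Figueiredo [1] take the unknown system from a ball of their space $B_n^2$, which is the space of Hilbert–Schmidt operators from $F$ to $Y$. When causality is not required, this choice of norm does not matter. Their solution [1, Theorem 4.1] is the true system composed with the projection onto the span of the $k_{u_i}$, so it minimizes all singular values at once.

Their causal solution [1, Theorems 5.1 and 5.2] is derived for $n=0$ and, if $m\ge2$, under admissibility conditions. It lacks this property: it can fail to be of trace class when the true system has rank one (Section 7). This leads to:

**Problem 1.** Given pairs that have an interpolant, find one whose singular values are, as nearly as possible, no larger than those of every other interpolant. ∥

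**Problem 2.** Do the same when the outputs are corrupted by noise. ∥

Our main result, Theorem 5.1, solves Problem 1 for every $n$ and $m$, with no further condition on the pairs. It gives an interpolant $V^\sharp$ such that

$$\operatorname{rk}_{600\lambda}V^\sharp\le25\,\Lambda(V,\lambda)\quad\text{for all interpolants }V\text{ and all }\lambda>0. \tag{1.1}$$

Theorem 5.2 shows that the logarithm is necessary. The numerical constants have not been optimized.

Section 2 reduces the problem to $L^2$ outputs, and Section 3 records the exact Hilbert–Schmidt solution for all $n$. Section 4 develops the main tool, a causal cutoff of finite rank. Problems 1 and 2 are treated in Sections 5 and 6, and examples follow in Section 7.

Among earlier contributions, the closest belong to the theory of nest algebras. Causal interpolation in the operator norm was solved by Lance [2] and by Katsoulis, Moore and Trent [3]. The Hilbert–Schmidt case was solved by Munch [4], Hopenwasser [5], and Moore and Trent [6]. Recent kernel methods of identification [7], [8] also minimize a Hilbert space norm.

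Kaftal, Larson and Weiss [9] found triangular approximants that are nearly best in both of these norms at once. Pisier [10] did so for the trace and operator norms. Combined with $K$-divisibility [11], such results give one approximant for the norms that interpolate between a fixed pair of Schatten classes. We therefore regard that part of Corollary 5.1 as essentially known.

Inequality (1.1) reaches the endpoint of the Schatten scale, the rank, and identifies the order of the loss there. To our knowledge it is new. It gives one model for all symmetric quasi-norms, and it also controls singular values that decay faster than every power.

Several ideas in the proof are borrowed. Gluing by a causal partition of unity follows the analytic partitions of unity of Bourgain [12]. The choice of levels is of the kind used for $K$-divisibility [11]. Counting updates by the growth of a determinant is familiar from linear bandits [13]. Adding a direction whenever a spectral threshold is crossed is the device of online principal component analysis [14].

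## 2. Preliminaries on Fock Spaces and Causal Operators

Let $P_t$ be multiplication by the indicator of $[0,t]$ in $L^2$. The rule $\Pi_tk_u=k_{P_tu}$ defines an increasing, strongly continuous family of orthogonal projections in $F$, and $\Pi_0$ projects onto $\mathbb Ck_0$. A system $V$ is causal exactly when $V(1-\Pi_t)f$ vanishes on $[0,t]$ for all $f\in F$ and $t>0$.

The first lemma is the usual completion of squares from linear-quadratic control.

**Lemma 2.1.** There is a unitary map $g\mapsto(Jg,\mathcal Lg)$ from $Y$ onto $\mathbb C^n\oplus L^2$ such that, for $t>0$, $g$ vanishes on $[0,t]$ if and only if $Jg=0$ and $P_t\mathcal Lg=0$. ∥

*Proof.* For $n=0$ take $\mathcal Lg=a_0^{1/2}g$. For $n\ge1$ let $\xi=\operatorname{col}(g,\dots,g^{(n-1)})$, so that $\xi'=\Gamma\xi+bg^{(n)}$ with constant $\Gamma$ and $b$. The Riccati equation

$$-R'=\Gamma^*R+R\Gamma+\operatorname{diag}(a_0,\dots,a_{n-1})-a_n^{-1}Rbb^*R,\qquad R(1)=0,$$

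has a positive semidefinite solution on $[0,1]$ [15]. Put

$$Jg=R(0)^{1/2}\xi(0),\qquad \mathcal Lg=a_n^{1/2}g^{(n)}+a_n^{-1/2}b^*R\xi .$$

Then $(\xi^*R\xi)'=|\mathcal Lg|^2-\sum_i a_i|g^{(i)}|^2$. Integration shows that the map is an isometry. Applying this to solutions of $\mathcal Lg=0$ shows that $R(0)$ is invertible. The remaining assertions follow from existence and uniqueness for the initial value problem for $\mathcal L$. ∥

We shall need a slightly more general setting. Let $H$ be a Hilbert space with any increasing family of orthogonal projections $\Pi_t$, $0\le t\le1$. A bounded operator $T:H\to L^2$ is *causal* if $P_tT=P_tT\Pi_t$ for all $t$. For operators on $L^2$ itself, $\Pi_t=P_t$ is understood.

*Data* are linear maps $X$ and $Z$ from a common vector space into $H$ and $L^2$, respectively. A *solution* is a causal $T$ with $TX=Z$. In the identification problem,

$$H=F,\qquad Xc=\sum_i c_ik_{u_i},\qquad Zc=\sum_i c_i\mathcal Ly_i,\qquad c\in\mathbb C^m. \tag{2.1}$$

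In this case $\|\Pi_tXc\|^2=c^*G(t)c$, where $G_{ij}(t)=\exp(\rho^{-1}\int_0^tu_j\bar u_i)$.

By Lemma 2.1 and the continuity of $\Pi_t$ at $0$, interpolants $V$ correspond exactly to pairs $(A,T)=(JV,\mathcal LV)$ such that

$$A=A\Pi_0,\qquad Ak_{u_i}=Jy_i\ \text{ for all }i,\qquad T\text{ is a solution}. \tag{2.2}$$

Let $\Pi'$ be the projection onto the range of $\Pi_0X$, and put $A^\circ=A\Pi'$. This operator is the same for all interpolants, and it satisfies the conditions on $A$ in (2.2). Moreover,

$$s_j(A^\circ)\le s_j(V),\qquad s_j(T)\le s_j(V). \tag{2.3}$$

The next lemma is the interpolation theorem of [2], [3]. We include a proof because Section 5.4 uses the construction.

**Lemma 2.2.** Let $\gamma>0$. If $\|P_tZc\|\le\gamma\|\Pi_tXc\|$ for all $t$ and $c$, there is a solution of norm at most $\gamma$. ∥

*Proof.* We may take $\gamma=1$. Fix a partition $0=\tau_0<\dots<\tau_d=1$ and put $T_0=0$. Suppose that $T_{i-1}$ maps into $P_{\tau_{i-1}}L^2$ and satisfies

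$$T_{i-1}^*T_{i-1}\le\Pi_{\tau_{i-1}},\qquad T_{i-1}X=P_{\tau_{i-1}}Z.$$

Put $D=(\Pi_{\tau_i}-T_{i-1}^*T_{i-1})^{1/2}$ and $\Delta=P_{\tau_i}-P_{\tau_{i-1}}$. Then

$$\|DXc\|^2=\|\Pi_{\tau_i}Xc\|^2-\|P_{\tau_{i-1}}Zc\|^2\ge\|\Delta Zc\|^2 .$$

Hence $KDXc=\Delta Zc$ defines a contraction $K$ into $\Delta L^2$, taken to be zero on the orthogonal complement of the range of $DX$. The operator $T_i=T_{i-1}+KD$ continues the induction.

The final contraction $T_d$ satisfies $T_dX=Z$, and it satisfies the causality identity at the partition points. Take a weak operator limit along an ultrafilter that extends the refinement filter on partitions. ∥

## 3. Causal Identification under the Hilbert–Schmidt Criterion

Let $z(t)$ be the row vector with entries $\mathcal Ly_i(t)$, and let $G^+$ be the Moore–Penrose inverse of $G$. The following extends [1, Theorem 5.2] to all $n$ and removes its admissibility conditions. Given Lemma 2.1, it is essentially contained in [4]–[6].

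**Proposition 3.1.** A Hilbert–Schmidt interpolant exists if and only if $Jy_1=\dots=Jy_m$, the vector $z(t)^*$ lies in the range of $G(t)$ for almost every $t$, and

$$\int_0^1z(t)G(t)^+z(t)^*dt<\infty .$$

In that case the interpolant $\hat V$ of least Hilbert–Schmidt norm is given by

$$J\hat V(u)=Jy_1,\qquad (\mathcal L\hat V(u))(t)=z(t)G(t)^+X^*\Pi_tk_u. \tag{3.1}$$

If the set $\Omega$ of interpolants of Hilbert–Schmidt norm at most $\gamma$ is nonempty, then $\hat V$ minimizes $W\mapsto\sup_{V\in\Omega}q(V-W)$ for every seminorm $q$. ∥

*Proof.* Since $\Pi_0k_u=k_0$, the conditions on $A$ in (2.2) say that $Ak_u=Jy_i$ for all $u$ and $i$.

A Hilbert–Schmidt operator $T$ has the form $(Tf)(t)=(f,w_t)$, with squared norm $\int\|w_t\|^2dt$. By the continuity of $\Pi_t$, it is causal exactly when $w_t=\Pi_tw_t$ almost everywhere. It fits the data exactly when $X^*w_t=z(t)^*$ almost everywhere. For fixed $t$, these two equations are solvable exactly when $z(t)^*$ is in the range of $G(t)$. Their shortest solution is $\Pi_tXG(t)^+z(t)^*$, which gives the criterion and (3.1).

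Finally, $\hat V$ is orthogonal to differences of Hilbert–Schmidt interpolants, so $\Omega$ is symmetric about $\hat V$. The last assertion follows from $2q(V-\hat V)\le q(V-W)+q(2\hat V-V-W)$. ∥

## 4. Causal Cutoffs of Finite Rank

Throughout this section $(X,Z)$ are general data, as in Section 2.

### 4.1. A Count Determined by the Data

**Definition 4.1.** A *$\lambda$-chain* of length $d$ consists of times $0\le t_1\le\dots\le t_d\le1$ and orthonormal functions $g_i\in P_{t_i}L^2$ such that, for each $i$, some $c_i$ satisfies

$$|(Zc_i,g_i)|^2>16\Big(\lambda^2\|\Pi_{t_i}Xc_i\|^2+\sum_{l<i}|(Zc_i,g_l)|^2\Big). \tag{4.1}$$

We write $N(\lambda)$ for the supremum of the lengths of $\lambda$-chains, the empty chain included. ∥

Thus each $g_i$ detects an output component that is large compared with both the past input and the components already detected. The function $N$ is nonincreasing.

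**Lemma 4.1.** Every solution $T$ satisfies $N(\lambda)\le\Lambda(T,\lambda)$. ∥

*Proof.* Given a chain of length $d$, put

$$h_i=\lambda^{-1}T^*g_i,\qquad M_i=1+\sum_{l\le i}(\,\cdot\,,h_l)h_l .$$

Causality gives $h_l=\Pi_{t_l}h_l$. Hence, with $f=\Pi_{t_i}Xc_i$, we have $(Zc_i,g_l)=\lambda(f,h_l)$ for $l\le i$. Inequality (4.1) becomes $|(f,h_i)|^2>16(M_{i-1}f,f)$. The Cauchy–Schwarz inequality then gives $(M_{i-1}^{-1}h_i,h_i)>16$, so

$$\det M_i=\big(1+(M_{i-1}^{-1}h_i,h_i)\big)\det M_{i-1}\ge17\det M_{i-1}.$$

Let $Q$ be the projection onto the span of the $g_i$. Then $M_d=1+\lambda^{-2}T^*QT$, and

$$17^d\le\prod_{j\le d}\big(1+\lambda^{-2}s_j(QT)^2\big)\le2^de^{2\Lambda(T,\lambda)}.$$

Since $\log(17/2)>2$, we get $d\le\Lambda(T,\lambda)$. ∥

### 4.2. Construction of the Cutoffs

**Lemma 4.2.** If $N(\lambda)<\infty$, there are causal operators $S:H\to L^2$ and $E:L^2\to L^2$, with $E$ nilpotent, such that

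$$(1-E)Z=SX,\qquad\|S\|\le6\lambda,\qquad\|E\|\le6,\qquad\operatorname{rank}E\le N(\lambda).\quad ∥$$

*Proof.* We build a chain step by step, starting from the empty chain and $t_0=0$. Suppose that $g_1,\dots,g_d$ have been chosen, and let $Q$ project onto their span. Put

$$\omega_t(c)=\lambda^2\|\Pi_tXc\|^2+\|QZc\|^2 .$$

Call a time $t\in[t_d,1]$ *bad* if $\|(P_t-Q)Zc\|^2>32\,\omega_t(c)$ for some $c$. If there is no bad time, stop. Otherwise let $\tau$ be the infimum of the bad times. We claim that some $c$ satisfies

$$\|(P_\tau-Q)Zc\|^2>16\,\omega_\tau(c). \tag{4.2}$$

Suppose not. Then $\tau$ is not bad, so there are bad times $t>\tau$ arbitrarily close to $\tau$. For each of them, subtracting the negation of (4.2) and using $\omega_\tau\le\omega_t$ gives a vector $c$ with

$$\|(P_t-P_\tau)Zc\|^2>16\lambda^2\|\Pi_tXc\|^2 .$$

Choose such times $\tau_1>\tau_2>\cdots$, with vectors $c_1,c_2,\dots$. By the strong continuity of $P_t$, each $\tau_{i+1}$ can be taken so close to $\tau$ that

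$$\|(P_{\tau_i}-P_{\tau_{i+1}})Zc_i\|^2>16\big(\lambda^2\|\Pi_{\tau_i}Xc_i\|^2+\|(P_{\tau_{i+1}}-P_\tau)Zc_i\|^2\big).$$

Normalize the functions $(P_{\tau_i}-P_{\tau_{i+1}})Zc_i$. They are orthonormal. By Bessel's inequality, any finite number of them, listed in order of increasing time, form a $\lambda$-chain. This contradicts $N(\lambda)<\infty$ and proves the claim.

Now extend the chain by taking $t_{d+1}=\tau$ and letting $g_{d+1}$ be the normalization of $(P_\tau-Q)Zc$, with $c$ as in (4.2). The process stops after at most $N(\lambda)$ steps.

Let $Q_t$ project onto the span of those $g_i$ with $t_i\le t$. The time $t$ was not bad at the stage when $Q=Q_t$. Therefore

$$\|P_tZc\|^2\le33\big(\lambda^2\|\Pi_tXc\|^2+\|Q_tZc\|^2\big)\quad\text{for all }t,c .$$

Apply Lemma 2.2 on $H\oplus L^2$, with projections $\Pi_t\oplus Q_t$ and input map $c\mapsto(\lambda Xc,Zc)$. It gives a row operator $[\lambda^{-1}S,\ E]$ of norm at most $\sqrt{33}<6$ such that

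$$Z=SX+EZ,\qquad P_tS=P_tS\Pi_t,\qquad P_tE=P_tEQ_t .$$

Since $Q_t\le P_t$, the operator $E$ is causal. Since $E=EQ_1$, its rank is at most $N(\lambda)$.

Finally, $P_tEg_i=0$ for all $t<t_i$. Thus $Eg_i$ vanishes almost everywhere on $[0,t_i]$, and so is orthogonal to $g_1,\dots,g_i$. Hence $Q_1EQ_1$ is strictly triangular, and $E=EQ_1$ is nilpotent. ∥

The first consequence is a converse to Lemma 4.1.

**Lemma 4.3.** If $N(\lambda)<\infty$, there is a solution $T$ with $\Lambda(T,6\lambda)\le2N(\lambda)$. ∥

*Proof.* Take $T=(1-E)^{-1}S$. The inverse is a polynomial in $E$, so $T$ is a solution. Also $\Lambda(T,6\lambda)\le\Lambda((1-E)^{-1},1)$.

The operator $1-E$ is the direct sum of an identity and a finite matrix of determinant one. The logarithms of the singular values of this matrix sum to zero, so

$$\Lambda((1-E)^{-1},1)=\Lambda(1-E,1).$$

At most $N(\lambda)$ singular values of $1-E$ exceed $1$, and none exceeds $7$. Since $\log7<2$, the result follows. ∥

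The second consequence is that one cutoff can serve two operators.

**Lemma 4.4.** Let $T,T':H\to L^2$ be bounded, and suppose that $\ell=\Lambda(T,\mu)+\Lambda(T',\mu')$ is finite. Then there is a causal $E$ on $L^2$ with

$$\operatorname{rank}E\le2\ell,\qquad\|(1-E)T\|\le12\mu,\qquad\|(1-E)T'\|\le12\mu'.\quad ∥$$

*Proof.* Let $B=[T/\mu,\ T'/\mu']$, acting on $H\oplus H$. Then

$$s_{2j}(B)\le s_{2j-1}(B)\le2\max\{s_j(T)/\mu,\ s_j(T')/\mu'\},$$

so $\Lambda(B,2)\le2\ell$. Give $H\oplus H$ the constant family $\Pi_t=1$, and take the data $X=1$, $Z=B$. Then $B$ is a solution, so $N(2)\le2\ell$ for these data by Lemma 4.1. Lemma 4.2 with $\lambda=2$ gives $\|(1-E)B\|\le12$. ∥

## 5. Universal Identification in the Noiseless Case

### 5.1. Solution of Problem 1

Let $N$ be the count for the data (2.1), and put

$$\nu(\lambda)=\max\{N(\lambda),\ \operatorname{rk}_{e\lambda}A^\circ\}.$$

This nonincreasing function is determined by the probing pairs.

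**Theorem 5.1.** Suppose that the probing pairs have an interpolant. Then they have an interpolant $V^\sharp$ such that, for every interpolant $V$ and every $\lambda>0$,

$$\operatorname{rk}_{600\lambda}V^\sharp\le25\,\nu(\lambda)\le25\,\Lambda(V,\lambda). \tag{5.1}$$

More precisely, whenever $\nu(\lambda)<\infty$, there is a causal system of rank at most $25\nu(\lambda)$ within distance $600\lambda$ of $V^\sharp$ in operator norm. ∥

*Proof.* The second inequality in (5.1) follows from Lemma 4.1, (2.3), and $\operatorname{rk}_{e\lambda}V\le\Lambda(V,\lambda)$.

We construct a solution $T^\sharp$ and let $V^\sharp$ correspond to $(A^\circ,T^\sharp)$. If $Z=0$, take $T^\sharp=0$ and go to Step 4. Otherwise the norms of all solutions have a positive lower bound, so Lemma 4.3 shows that $N(\lambda)\to\infty$ as $\lambda\to0$. By Lemma 4.1, $N(\lambda)=0$ for large $\lambda$.

*Step 1: levels.* Let $\lambda_0$ be the smallest integer power of $2$ with $N(\lambda_0)=0$. Given $\lambda_k$, put $d_k=N(\lambda_k/2)$. If $d_k=\infty$, stop and set $K=k$. Otherwise let $\lambda_{k+1}$ be the smallest integer power of $2$ with $N(\lambda_{k+1})\le2d_k$. Set $K=\infty$ if the process never stops. For $k<K$ we have

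$$\lambda_{k+1}\le\lambda_k/2,\qquad d_{k+1}>2d_k,\qquad N(\lambda_k)\le d_k,\qquad N(\lambda_{k+1})\le2d_k. \tag{5.2}$$

*Step 2: gluing.* For each level, Lemma 4.3 gives a solution $T_k$ with $\Lambda(T_k,6\lambda_k)\le2N(\lambda_k)$. In particular, $\|T_0\|\le6\lambda_0$.

For $k<K$, apply Lemma 4.4 to $T_k$ and $T_{k+1}$, with $\mu=6\lambda_k$ and $\mu'=6\lambda_{k+1}$. It gives a causal $E_{k+1}$ with

$$\operatorname{rank}E_{k+1}\le12d_k,\qquad\|(1-E_{k+1})T_k\|\le72\lambda_k,\qquad\|(1-E_{k+1})T_{k+1}\|\le72\lambda_{k+1}. \tag{5.3}$$

Put $E_0=0$ and, if $K$ is finite, $E_{K+1}=1$. Define

$$T^\sharp=\sum_{k=0}^KW_k,\qquad W_k=(E_{k+1}-E_k)T_k . \tag{5.4}$$

Each $W_k$ is causal. Writing $W_k=(1-E_k)T_k-(1-E_{k+1})T_k$ gives $\|W_k\|\le144\lambda_k$. So the series converges in norm to a causal operator.

Since $T_kX=Z$ for every $k$, we have $\sum_{k\le l}W_kX=E_{l+1}Z$. If $K$ is finite, this gives $T^\sharp X=Z$. If $K$ is infinite, the same conclusion follows from

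$$\|(1-E_{l+1})Zc\|=\|(1-E_{l+1})T_{l+1}Xc\|\le72\lambda_{l+1}\|Xc\|\to0 .$$

Thus $T^\sharp$ is a solution.

*Step 3: counting.* Fix $\lambda$ with $N(\lambda)<\infty$. Let $l$ be the last index with $\lambda_l\ge2\lambda$, and put $l=-1$ if there is none.

If $l\ge0$, then $d_l\le N(\lambda)<\infty$, so $l<K$. The range of $\sum_{k\le l}W_k$ lies in the sum of the ranges of $E_1,\dots,E_{l+1}$. By (5.2) and (5.3), its dimension is at most

$$12\sum_{k\le l}d_k\le24d_l\le24N(\lambda).$$

In all cases the remaining terms satisfy

$$\sum_{k>l}\|W_k\|\le288\lambda_{l+1}<576\lambda .$$

So $T^\sharp$ is within $576\lambda$ of a causal operator of rank at most $24N(\lambda)$.

*Step 4: initial values.* Truncating the singular value decomposition of $A^\circ$ gives an operator $A'=A'\Pi_0$ of rank $\operatorname{rk}_{e\lambda}A^\circ$ with $\|A^\circ-A'\|\le e\lambda$. Combine this with the approximation of $T^\sharp$. The total rank is at most $25\nu(\lambda)$, and the total error is at most $(576+e)\lambda<600\lambda$. ∥

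### 5.2. Minimax Consequences

Let $0<r\le1$. A *symmetric space of exponent $r$* is a linear space $\mathcal S$ of bounded sequences with two properties:

1. It is complete under a quasi-norm satisfying $\|a+b\|^r\le\|a\|^r+\|b\|^r$.
2. If $b\in\mathcal S$ and the decreasing rearrangement of $|a|$ is termwise at most that of $|b|$, then $a\in\mathcal S$ and $\|a\|\le\|b\|$.

Examples are $\ell^p$ for $0<p\le\infty$ and, after Aoki–Rolewicz renorming, all symmetric quasi-Banach sequence spaces. We write $\|V\|_{\mathcal S}=\|(s_j(V))_j\|_{\mathcal S}$, with the value $\infty$ outside $\mathcal S$. Put

$$\sigma_j=\inf\{\lambda>0:25\nu(\lambda)<j\},\qquad \kappa_r=(104/r)^{2/r}.$$

**Corollary 5.1.** Suppose that the pairs have an interpolant, and let $V$ be any interpolant.

(a) For all $j\ge1$ and $\alpha\ge1$,

$$\frac{s_j(V^\sharp)}{600}\le\sigma_j\le\max_{i\le j}\Big(\frac{26\alpha i}{j}\Big)^\alpha s_i(V).$$

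If $V$ has rank $d\ge1$, then also $\sigma_j\le\|V\|e^{-j/(25d)}$.

(b) For every symmetric space $\mathcal S$ of exponent $r$,

$$\|V^\sharp\|_{\mathcal S}\le600\|\sigma\|_{\mathcal S}\le600\kappa_r\|V\|_{\mathcal S}.$$

In particular, some interpolant has its singular values in $\mathcal S$ if and only if $\sigma\in\mathcal S$.

(c) Fix the inputs. Let $\mathcal C$ be the class of causal systems $W$ with $\|W\|_{\mathcal S}\le\gamma$, and let $q$ be any seminorm on systems. The worst-case $q$-error over $\mathcal C$ of the rule $(y_i)\mapsto V^\sharp$ is at most $600\cdot4^{1/r}\kappa_r$ times that of any other rule. The rule $(y_i)\mapsto V^\sharp$ does not depend on $\mathcal S$, $\gamma$ or $q$. ∥

*Proof.* (a) The first inequality restates (5.1). Put $b_j=\max_{i\le j}(i/j)^\alpha s_i(V)$. We may assume $V\ne0$, so that $b_j>0$. For $0<\theta\le1$ and $\lambda=\theta^{-\alpha}b_j$ we have

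$$\log_+\frac{s_i(V)}\lambda\le\alpha\log_+\frac{\theta j}{i}\quad\text{for all }i. \tag{5.5}$$

For $i\le j$ this is the definition of $b_j$, and for $i>j$ both sides vanish. Comparison with an integral gives $\Lambda(V,\lambda)\le\alpha\theta j$. The choice $\theta=1/(26\alpha)$ gives $25\nu(\lambda)<j$, as required. For rank $d$, use $\Lambda(V,\lambda)\le d\log_+(\|V\|/\lambda)$.

(b) Take $\alpha=2/r$. Grouping the indices $i$ according to $2^{-l-1}j<i\le2^{-l}j$ gives

$$b_j\le\sum_{l\ge0}2^{-l\alpha}s_{\lceil j/2^{l+1}\rceil}(V).$$

The sequence $(s_{\lceil j/2^{l+1}\rceil}(V))_j$ is a sum of $2^{l+1}$ sequences, each with decreasing rearrangement $(s_j(V))_j$. By completeness,

$$\|b\|_{\mathcal S}^r\le\sum_{l\ge0}2^{-2l}2^{l+1}\|V\|^r_{\mathcal S}=4\|V\|^r_{\mathcal S}.$$

Now apply (a).

(c) We use the standard argument for interpolatory rules [16]. Let the true system be $V\in\mathcal C$. By (b) and the inequality $s_{2j-1}(V-V^\sharp)\le s_j(V)+s_j(V^\sharp)$, we can write

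$$V-V^\sharp=600\cdot4^{1/r}\kappa_r\,W,\qquad W\in\mathcal C,\qquad W(u_i)=0\ \text{ for all }i.$$

No rule can distinguish $W$ from $-W$. Hence every rule has worst-case error at least $q(W)$. ∥

### 5.3. Necessity of the Logarithm

**Theorem 5.2.** Fix $n$, the weights $a_i$, and $\rho$. Let $C\ge1$, and let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing and zero on $[0,1]$. Suppose that every single pair $(u,y)$ has an interpolant $V'$ such that

$$\operatorname{rk}_{C\lambda}V'\le\sum_j\varphi\big(s_j(V)/\lambda\big)$$

for all its interpolants $V$ and all $\lambda>0$. Then $\liminf_{x\to\infty}\varphi(x)/\log x>0$. ∥

*Proof.* Put $\beta=(1+4C^2)^{1/2}$ and fix an integer $M\ge1$. Let $u$ be the constant $(2\rho M\log\beta)^{1/2}$, so that $\|\Pi_tk_u\|^2=\beta^{2Mt}$. Choose $z\ge0$ with $\|P_tz\|^2=\beta^{2Mt}-1$, and define $y$ by $Jy=0$ and $\mathcal Ly=z$.

By Lemma 2.2 there is an interpolant of norm at most $1$. The hypothesis with $\lambda=1$ therefore gives $\|V'\|\le C$.

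Put $T=\mathcal LV'$ and $w_i=2C\beta^{i-1}$. For $i=1,\dots,M$ the vectors

$$g_i=w_i^{-1}(P_{i/M}-P_{(i-1)/M})z,\qquad h_i=w_i^{-1}(\Pi_{i/M}-\Pi_{(i-1)/M})k_u$$

form two orthonormal families. By causality, $(T\Pi_{i/M}k_u,g_i)=(z,g_i)=w_i$. Also

$$|(T\Pi_{(i-1)/M}k_u,g_i)|\le C\beta^{i-1}=w_i/2.$$

Thus $|(Th_i,g_i)|\ge1/2$. Ky Fan's inequality now gives

$$M/2\le\sum_{j\le M}s_j(V')\le C\operatorname{rk}_{1/4}V'+M/4 .$$

On the other hand, $Vf=(f,k_0)y$ is an interpolant of rank one and norm at most $\beta^M$. The hypothesis with $\lambda=1/(4C)$ yields

$$\varphi(4C\beta^M)\ge\operatorname{rk}_{1/4}V'\ge M/(4C).$$

Since $M$ is arbitrary and $\varphi$ is nondecreasing, the result follows. ∥

**Remark.** Taking $\varphi$ bounded shows that the termwise optimality of the noncausal solution has no causal counterpart, even if constant factors are allowed in both the size and the number of the singular values. ∥

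### 5.4. Non-Anticipating Solution

The model $V^\sharp$ is causal, but its levels $\lambda_k$ depend on the entire record $(y_i)$. For fixed inputs, call a rule *non-anticipating* if, for each $t>0$, records that agree on $[0,t]$ produce models whose outputs agree on $[0,t]$ for every input.

**Theorem 5.3.** On the records that have a compact interpolant, there is a non-anticipating rule that produces an interpolant $V^\flat$ with

$$\operatorname{rk}_{600\lambda}V^\flat\le9\sum_j(\ell_j+\ell_j^2),\qquad\ell_j=\log_+\frac{s_j(V)}\lambda,$$

for all interpolants $V$ and all $\lambda>0$. Consequently $\|V^\flat\|_{\mathcal S}\le C_r\|V\|_{\mathcal S}$ for every symmetric space of exponent $r$, where $C_r$ depends only on $r$. ∥

*Proof.* By compactness and Lemma 4.1, $N$ is finite everywhere. Repeat Step 2 with the fixed levels $\lambda_k=2^{-k}$, $k\in\mathbb Z$. Lemma 4.4 now gives $\operatorname{rank}E_k\le8N(\lambda_k)$, so $E_k=0$ for all sufficiently negative $k$. The sum (5.4), taken over $\mathbb Z$, is again a solution $T^\flat$. Let $V^\flat$ correspond to $(A^\circ,T^\flat)$.

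In Step 3 the norm bound is unchanged, and the rank bound becomes

$$8\sum_{l\ge0}N(2^l\lambda)\le8\sum_j\sum_{l\ge0}(\ell_j-l\log2)_+\le8\sum_j(\ell_j+\ell_j^2).$$

Step 4 adds at most $\sum_j\ell_j$. This proves the first estimate.

Under (5.5) we have $\sum_i(\ell_i+\ell_i^2)\le3\alpha^2\theta j$. The proof of Corollary 5.1(b) therefore applies with $\theta=1/(28\alpha^2)$, and gives the second estimate.

It remains to fix the choices made in the construction. Use the same ultrafilter in every application of Lemma 2.2. Then the operator $P_sT$ produced there depends only on $\Pi_\tau$, $\Pi_\tau X$ and $P_\tau Z$ for $\tau\le s$. In Lemma 4.2, select each new $g_i$ from the set of available functions by a fixed choice function.

Suppose now that two sets of data differ only in $Z$ and have the same $P_tZ$. They then give the same $Q_s$ for all $s<t$. Hence they give the same $P_sS$ and $P_sE$ for $s<t$, and by continuity for $s=t$. This property passes to sums and products of causal operators. It therefore passes through Lemmas 4.3 and 4.4 to $P_tT^\flat$. Finally, $A^\circ$ depends only on the vectors $Jy_i$, and Lemma 2.1 completes the proof. ∥

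## 6. Universal Identification in the Noisy Case

Let the outputs $y_i\in Y$ be arbitrary, and let $q_i>0$ be noise weights. For a causal system $V$, define $\tilde V:F\oplus\mathbb C^m\to Y$ by

$$\tilde V(f,c)=Vf+\sum_ic_iq_i^{-1/2}\big(y_i-V(u_i)\big).$$

The squared Hilbert–Schmidt norm of $\tilde V$ is the criterion minimized in [1, Section 6]. Problem 2 asks for one causal system that nearly minimizes every symmetric quasi-norm of $\tilde V$.

**Theorem 6.1.** There is a causal system $V^\sharp$ such that, for every causal system $V$,

$$\operatorname{rk}_{600\lambda}\widetilde{V^\sharp}\le25\Lambda(\tilde V,\lambda),\qquad\|\widetilde{V^\sharp}\|_{\mathcal S}\le600\kappa_r\|\tilde V\|_{\mathcal S}$$

for all $\lambda>0$ and all symmetric spaces $\mathcal S$ of exponent $r$. ∥

*Proof.* Give $F\oplus\mathbb C^m$ the projections $\Pi_t\oplus1$, and let $e_i$ be the unit vectors of $\mathbb C^m$. The operators $\tilde V$ are exactly the causal operators that send $(k_{u_i},q_i^{1/2}e_i)$ to $y_i$ for each $i$. There is at least one, given by $V=0$.

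The reduction (2.2)–(2.3) and the proofs of Theorem 5.1 and Corollary 5.1(b) use only that the input projections increase and are strongly continuous at $0$. They therefore apply here. ∥

## 7. Examples

In both examples $n=0$ and $a_0=1$.

**Example 1.** Let the true system have constant output $1$. It has rank one and norm one. Probe it with $u_1(t)=(\rho/(2-t))^{1/2}$, so that $G(t)=2/(2-t)$. The solution of [1] is

$$(\hat Vf)(t)=(f,\Pi_tk_{u_1})/G(t),$$

and $\hat V\hat V^*$ has the kernel

$$1/G(\max(s,t))=\tfrac12+\tfrac12\min(1-s,1-t).$$

The kernel $\min(s,t)$ has eigenvalues $((j-\frac12)\pi)^{-2}$. Together with Corollary 5.1(a), this gives

$$s_j(\hat V)\ge\frac1{\sqrt2\,\pi j},\qquad s_j(V^\sharp)\le600\,e^{-j/25}.$$

Thus $\hat V$ is not of trace class, while $V^\sharp$ belongs to every Schatten class.

**Example 2.** The identity system $V(u)=u$ has norm $\rho^{1/2}$. Probe it with $u_1=0$ and $u_2=1$. Then $zG^+z^*=(e^{t/\rho}-1)^{-1}$, which is not integrable. By Proposition 3.1, the causal problem of [1] has no solution for these pairs. Theorem 5.1 still applies, and gives $\|V^\sharp\|\le600\rho^{1/2}$.

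## 8. Conclusion

Whenever the probing pairs can be fitted by a bounded causal system, a single causal model is nearly optimal for every symmetric quasi-norm. The constants do not depend on the inputs, their number, or the order of the output space. Causality costs a logarithm in the count of singular values, and this order is exact.

The construction is nonlinear in the data and uses a weak limit, and we make no claim about its numerical cost. We do not know whether the squared logarithm in Theorem 5.3 is necessary.
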